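# Exact Limits of Relaxed CROWN on Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. make the verifier CROWN cheaper by stopping each backward pass after $v$ layers and plugging in linear bounds computed earlier. The case $v=1$ is linear bound propagation (LBP). We determine how much certified $\ell_\infty$ radius this loses, and how much can be recovered, on Gaussian random networks with a piecewise linear activation, fixed depth $m$, and width and input dimension $n\to\infty$. Radii are determined up to factors $n^{o(1)}$.

CROWN certifies $n^{1/2+2^{-m}}$ times the radius on which all neurons are stable. When $m\ge 3v+2$, the relaxed method loses this entire factor, even if an exact solver handles the $v$ layers of each pass. We also find the optimal trade-off for single-neuron relaxations when every layer chooses where its pass stops. Using $\lambda$ times fewer backward steps than CROWN, for non-integer $\lambda>1$, the best factor is $n^{\gamma}$ with $\gamma\to2^{-\lceil\lambda\rceil}$ as the depth grows.

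## 1. Introduction

Robustness verification proves that the prediction of a network is constant on a ball of inputs. Interval bound propagation (IBP) [5] is fast but loose. CROWN [20] is usually much tighter, but it runs a backward pass from every layer to the input, so its cost is quadratic in the depth.

Lyu et al. [7] propose a family between the two. Relaxed-CROWN-$v$ back-propagates at most $v$ layers and then plugs in the stored linear bounds of the layer it has reached. Its cheapest member is LBP, and CROWN-LBP adds one full pass for the output. Their Theorem 2 places LBP and CROWN-LBP between IBP and CROWN for suitable bounding lines, but it does not measure the gaps.

One could try to improve these methods by choosing better bounding lines, by stopping the passes at better places, or by using a stronger solver within each pass. We find the limit of each approach on wide random networks of fixed depth. Say that a method has *gain* $\gamma$ if it certifies about $n^\gamma$ times the radius on which all neurons are stable. Our contributions in this model are as follows.

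1. We compute the gains of CROWN, CROWN-LBP and every Relaxed-CROWN-$v$, and prove that optimizing the bounding lines does not raise them. CROWN has gain $1/2+2^{-m}$. LBP has gain $0$ from depth five on.

2. We find the optimal trade-off between gain and backward steps, over all layerwise stopping rules and all bounding lines. For large $m$, about $m^2/(2s)$ steps are necessary and sufficient for gain $2^{-s}$. The rule we construct improves on Relaxed-CROWN-$v$, whose gain tends to zero at every fixed speed-up above $4/3$.

3. We compute the best gain when each pass of Relaxed-CROWN-$v$ is solved exactly and each neuron stores arbitrarily many linear bounds. It is $3/4$, $3/8$ or $0$ when the output depends on one, two, or at least three successive plug-in steps.

## 2. Background and Related Work

We first define the random network and the gain. We then describe the verifiers covered by our lower bounds and review earlier work.

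**Definition of the random network.** For fixed $m\ge2$, let

$$z^k(x)=W^ka^{k-1}(x),\qquad a^k(x)=\sigma(z^k(x)),\qquad a^0(x)=x,\qquad k=1,\dots,m.$$

The input and all hidden layers have dimension $n$. The output $z^m$ is a scalar margin. The weights are independent $N(0,2/n)$ variables, and there are no biases. The clean input $x_0$ is deterministic with $\|x_0\|_2=\sqrt n$, and we write $z^k=z^k(x_0)$.

The activation $\sigma$ is a fixed continuous piecewise linear function with a finite, nonempty set of kinks. Examples are ReLU, LeakyReLU, and the ParamRamp of [7] with a common fixed bending point.

**Gain of a verification method.** Let

$$\mathbb B=\{x:\|x-x_0\|_\infty\le\epsilon\},\qquad \epsilon=n^{g-3/2}.$$

A method *certifies* if its output interval excludes $0$. It has *gain at least* $\gamma$ if, for each fixed $g<\gamma$, it certifies with probability tending to one as $n\to\infty$. It has *gain at most* $\gamma$ if, for each fixed $g>\gamma$, it fails with probability tending to one. It has *gain* $\gamma$ if both hold.

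With high probability, no neuron crosses a kink on $\mathbb B$ when $g<0$, and polynomially many do when $g>0$. Gain $0$ is therefore the gain of a certificate that stays inside one linear region, as in [14]. The network is truly robust for every $g<1$. These facts are proved in Appendix A.4.

**Back-propagation schedules.** A *schedule* assigns to every layer $k\ge2$ a layer $p(k)\in\{1,\dots,k-1\}$. We start from $\underline z^1(x)=\overline z^1(x)=W^1x$. To bound layer $k$, we back-propagate through bounding lines to $z^{p(k)}$. We then replace each coordinate of $z^{p(k)}$ by its stored lower or upper bound, according to the sign of its coefficient. This gives linear bounds $\underline z^k(x),\overline z^k(x)$ and, coordinatewise,

$$l^k=\inf_{x\in\mathbb B}\underline z^k(x),\qquad u^k=\sup_{x\in\mathbb B}\overline z^k(x).\tag{1}$$

We call the plug-in step a *cut* when $p(k)>1$. The *cost* of $p$ is its number of backward steps, $\sum_{k=2}^m(k-p(k))$.

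CROWN has $p(k)=1$ and cost $m(m-1)/2$. Relaxed-CROWN-$v$ has $p(k)=\max(1,k-v)$. CROWN-LBP has $p(k)=k-1$ for $k<m$ and $p(m)=1$.

Bounding lines on $[l,u]$ are *standard* if the following holds for a fixed constant $C$. When $(l,u)$ contains no kink, both lines equal the corresponding piece of $\sigma$. Otherwise the neuron is *unstable*, and both lines have absolute slope at most $C$ and lie within $C(u-l)$ of $\sigma$ on $[l,u]$. The tight and adaptive ReLU strategies of [7] are standard.

**Two classes of verifiers.** Our lower bounds cover more than back-propagation. Suppose a method produces coordinatewise convex functions $\underline z^k$ and concave functions $\overline z^k$ on $\mathbb B$, exact for $k=1$, with finite intervals (1).

Put $q=p(k)$. A *path to layer $k$ over $x\in\mathbb B$* is a sequence $\zeta^q,\alpha^q,\dots,\alpha^{k-1},\zeta^k$ such that $\underline z^q(x)\le\zeta^q\le\overline z^q(x)$ and, for $q\le j<k$ and every neuron $t$,

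$$(\zeta^j_t,\alpha^j_t)\in\operatorname{conv}\{(y,\sigma(y)):l^j_t\le y\le u^j_t\},\qquad \zeta^{j+1}=W^{j+1}\alpha^j.$$

The path is *exact* if $\alpha^j=\sigma(\zeta^j)$ throughout.

The method is a **$p$-verifier** if $\underline z^k(x)\le\zeta^k\le\overline z^k(x)$ for all $k\ge2$, all $x\in\mathbb B$ and all exact paths. It is a **single-neuron $p$-verifier** if this holds for all paths. Both kinds are sound, since by induction the true activations form exact paths.

Back-propagation with any valid lines is a single-neuron $p$-verifier, even if the lines are optimized separately for every target neuron [8, 19]. A general $p$-verifier may also use multi-neuron constraints or an exact solver between layers $p(k)$ and $k$. Convex and concave bounds allow each neuron to keep any number of linear and interval bounds.

**Related work.** For random weights, Shi et al. [13] show that IBP intervals grow by order $\sqrt n$ per layer. Mao et al. [9] analyze the tightness of IBP on deep linear networks, and locally on ReLU networks. Soletskyi and Dalrymple [15] prove that linear relaxations are loose on a random network with one hidden layer. These analyses do not compare LBP with CROWN, which coincide when all neurons are stable or there is only one hidden layer.

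Salman et al. [12] introduce the single-neuron relaxation barrier and measure it experimentally. Mao et al. [10] construct worst-case networks for multi-neuron relaxations.

Forward linear bounds also appear in [17, 18], and the growth of their errors motivates the extra symbolic variables of [6, 11]. Zhong et al. [21] accelerate back-propagation by dividing a network into blocks. Our schedule in Section 4 uses their block idea. To our knowledge, the gains of the relaxed methods and the matching lower bounds are new.

## 3. Gain of Relaxed CROWN

We describe two effects informally before stating the result. Appendix A bounds each from both sides.

**Relaxation squares the width.** Suppose the intervals in a layer have width $w$, where $1/n\ll w\ll1$. About $nw$ neurons are unstable. Each has relaxation error about $w$ and influences a later neuron with weight about $n^{-1/2}$. Every later layer therefore has error at least about $\sqrt n\,w^2$.

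**A cut multiplies the error.** The errors of different neurons come from the same few unstable neurons, and a full backward pass lets them cancel. A cut treats them as independent, so an error $E$ becomes $\sqrt n\,E$.

In Relaxed-CROWN-$v$, the chain $m,p(m),p(p(m)),\dots$ contains

$$c=\lfloor (m-2)/v\rfloor$$

cuts. Balancing the two effects gives the following theorem.

**Theorem 1.** *On the random network of Section 2, Relaxed-CROWN-$v$ with standard lines has gain*

$$\gamma=\begin{cases}\dfrac{2-c}{4}+2^{-(m-cv)},&c\le2,\\[6pt]0,&c\ge3.\end{cases}$$

*In particular, CROWN has gain $1/2+2^{-m}$ and LBP has gain $\max\{0,(5-m)/4\}$. For $m\ge3$, CROWN-LBP with standard lines has gain $\max\{0,(11-2m)/8\}$. In each case, every single-neuron verifier with the same schedule has gain at most the stated value.*

The proof is in Appendix A.5. Table 1 lists the four regimes together with the results of Section 5. For $m\ge5$, LBP loses a factor larger than $\sqrt n$ in radius against CROWN. For $m\ge6$, the final pass of CROWN-LBP recovers no power of $n$.

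| Cuts | Depth | Relaxed-CROWN-$v$ | Best $p$-verifier |
|---|---|---|---|
| $0$ | $m\le v+1$ | $1/2+2^{-m}$ | at least $1$ |
| $1$ | $v+2\le m\le2v+1$ | $1/4+2^{-(m-v)}$ | $3/4$ |
| $2$ | $2v+2\le m\le3v+1$ | $2^{-(m-2v)}$ | $3/8$ |
| $\ge3$ | $m\ge3v+2$ | $0$ | $0$ |

*Table 1. Gains on the random network for the schedule $p(k)=\max(1,k-v)$.*

## 4. Relationship of Cost and Gain

By Theorem 1, Relaxed-CROWN-$v$ keeps a gain bounded away from zero as $m$ grows only if $v\ge m/2-O(1)$. It then costs at least $3/4-o(1)$ times as much as CROWN. In this section we find the best schedule for a given cost.

**The checkpoint schedule.** For an integer $1\le s\le m$, put $b=\lceil(m-1)/s\rceil$ and $t_i=1+ib$. Call those of $t_0,\dots,t_{s-1}$ that are at most $m$ *checkpoints*. Each checkpoint after the first back-propagates to layer $1$. Every other layer stops at the last checkpoint before it.

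Every chain now contains at most one cut, but errors still accumulate. A cut widens the intervals in its block, and the next checkpoint must relax the activations on these wider intervals. A width $w$ thus becomes $nw^2$, so each block squares the number $nw$ of unstable neurons. No schedule avoids this feedback.

**Theorem 2.** *Consider the random network of Section 2 and an integer $1\le s\le m$.*

*(i) The checkpoint schedule has cost at most $m^2/(2s)+(s+2)m$. With standard lines, its gain is at least $2^{-s}$.*

*(ii) If a schedule $p$ has cost less than $M(M-s)/(2s)$ for an integer $1\le M\le m$, then every single-neuron $p$-verifier has gain at most $2^{-s-1}(1+2^{M-m})$.*

*Consequently, for fixed non-integer $\lambda>1$, the best gain of a single-neuron verifier whose schedule costs at most $1/\lambda$ times as much as CROWN tends to $2^{-\lceil\lambda\rceil}$ as $m\to\infty$.*

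The proof is in Appendix A.6. The limit in $n$ is taken first. There are finitely many schedules at each depth, so (ii) also applies when the schedule is chosen after seeing the weights.

Each additional unit of speed-up thus takes a square root of the factor gained over the linear region. At speed-ups $1.5$, $2.5$ and $3.5$, the best limiting gains are $1/4$, $1/8$ and $1/16$. Relaxed-CROWN-$v$ has limiting gain $0$ at all three. So does every family of single-neuron verifiers whose schedules cost $o(m^2)$.

## 5. Exact Solvers Between Cuts

The bounds so far use the looseness of single-neuron relaxations. We now allow every pass to be solved exactly.

Some error remains because the network is curved in both directions on $\mathbb B$. For $0<g\le3/4$, even its convex and concave envelopes miss it at $x_0$ by about $n^{4g/3-3/2}$. Each cut still multiplies this error by $\sqrt n$.

**Theorem 3.** *Consider the random network of Section 2, with $p(k)=\max(1,k-v)$ and $c=\lfloor(m-2)/v\rfloor\ge1$. Every $p$-verifier has gain at most*

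$$\max\{0,\;3(3-c)/8\},$$

*and some $p$-verifier has exactly this gain.*

The proof is in Appendix A.7. No limit is placed on running time. At depths three and four, the gain of LBP can be multiplied by exactly $3/2$ while keeping its schedule. From depth five on, it cannot be raised above zero.

## 6. Conclusion

We have determined the gains of the relaxed CROWN family on wide random networks, the optimal trade-off over layerwise schedules, and the most that exact solvers can add to Relaxed-CROWN-$v$. The exponents are the same for ReLU and for ParamRamp with a fixed bending point.

The results are asymptotic at fixed depth and make no claim about trained networks. They are also not time lower bounds for arbitrary verifiers. Methods that choose a stopping layer for each neuron, or carry joint information across a cut [4, 6, 11], lie outside our classes. Even the product of spectral norms has gain at least $1$ at fixed depth. This suggests that improvements to LBP should change what is stored at a cut.

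## Appendix A. Proofs

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le(\log n)^CB$ for large $n$. Constants $C,c_0>0$ depend only on the fixed parameters and may change between occurrences. Put $\delta=\epsilon\sqrt n=n^{g-1}$, so that $\|x-x_0\|_2\le\delta$ on $\mathbb B$.

### A.1. Typical networks

Let $D_0=I$ and $D_j=\operatorname{diag}\sigma'(z^j)$. For $0\le j<k\le m$, define

$$J_{k,j}=W^kD_{k-1}W^{k-1}\cdots D_{j+1}W^{j+1},\qquad F_{k,j}=J_{k,j}D_j,\qquad F_{k,k}=I.$$

Thus $J_{k,j}$ and $F_{k,j}$ are the Jacobians of $z^k$ with respect to $a^j$ and $z^j$. We write $A(i)$ for row $i$ of a matrix and $A(i,t)$ for an entry.

Fix a kink $\kappa$ at which the slope jumps by $\beta\ne0$. For a hidden layer $j$, let $T_j(\tau)=\{t:|z^j_t-\kappa|\le\tau\}$. Let $S_j(\tau)$ be the set of neurons within distance $\tau$ of any kink.

**Lemma 1.** *With probability $1-o(1)$, the following hold for all indices.*

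*(a) $\|W^k\|_2\le3$ and $1/\log n\le|z^m|\le\log n$.*

*(b) $|S_j(\tau)|\lesssim n\tau$ for every $\tau\ge0$.*

*(c) $|J_{k,j}(i,t)|\lesssim n^{-1/2}$ and $\|F_{k,j}(i)\|_2\gtrsim1$. For distinct neurons $(r,t),(k,i)$ with $r,k>j$, we have $|\langle F_{r,j}(t),F_{k,j}(i)\rangle|\lesssim n^{-1/2}$.*

*(d) For $1\le j<k$, $(\log n)^2/n\le\tau\le1$ and either sign,*

$$\sum_{t\in T_j(\tau)}(\pm J_{k,j}(i,t))_+\gtrsim\sqrt n\,\tau.$$

*Proof.* We use two standard facts [3, 16]. An $n\times n$ matrix with independent $N(0,2/n)$ entries has spectral norm at most $3$ with probability $1-o(1)$. If $f$ is $K$-Lipschitz and $\mathbf w\sim N(0,\frac2nI)$, then

$$\operatorname{Var}f(\mathbf w)\le2K^2/n,\qquad \Pr(|f(\mathbf w)-\mathbb Ef(\mathbf w)|>t)\le2e^{-nt^2/(4K^2)}.$$

Put $L=\log n$ and reveal the layers in order. Given the earlier layers, the coordinates of $z^k$ are independent centered Gaussians with variance $2\|a^{k-1}(x_0)\|_2^2/n$. This equals $2$ for $k=1$. The function $\sigma$ is nonzero on an interval and grows at most linearly, so Chebyshev's inequality shows inductively that all these variances lie in $[c_0,C]$ with probability $1-o(1)$. The conditional densities are then bounded above, and bounded below on each fixed bounded interval. This gives (a).

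For each dyadic $\tau\in[n^{-2},1]$, Markov's inequality gives $|S_j(\tau)|\le L^2n\tau$ except with probability $O(L^{-2})$. There are $O(L)$ such values, and at the smallest the bound forces the set to be empty. Monotonicity in $\tau$ gives (b).

Let $A_j=\{t:D_j(t,t)\ne0\}$. Chernoff bounds give $|A_j|\ge c_0n$, and $|T_j(\tau)|\ge c_0n\tau$ for all dyadic $\tau\in[L^2/(2n),1]$.

Now condition on the first $k-1$ layers and on all rows of $W^k$ except $\mathbf w=W^k(i)$. Then $J_{k,j}(i)=\mathbf wP$, where $P=I$ if $j=k-1$ and $P=D_{k-1}J_{k-1,j}$ otherwise. The matrix $P$ is fixed by the conditioning, and $\|P\|_2\le C$. Each entry in (c) is therefore a centered Gaussian of variance $O(1/n)$. So is each inner product in (c), where we may assume $r\le k$. A union bound proves both upper bounds in (c).

Finally, let $T$ be $A_j$ or one of the dyadic sets $T_j(\tau)$. It depends only on the first $j$ layers. We show by induction on $k>j$ that, for all $i$ and both signs,

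$$\sum_{t\in T}(\pm J_{k,j}(i,t))_+^2\ge c_0|T|/n.\tag{2}$$

Let $P_T$ consist of the columns of $P$ in $T$. Then $\|P_T\|_F^2\ge c_0|T|$. This is clear for $k=j+1$, and otherwise follows by summing the induction hypothesis over the rows in $A_{k-1}$.

The function $f(\mathbf w)=\|(\pm\mathbf wP_T)_+\|_2$ is $C$-Lipschitz, with $\mathbb Ef^2=\|P_T\|_F^2/n$ and variance $O(1/n)$. Since $|T|\ge c_0L^2$, concentration gives (2) except with probability $2e^{-c_0L^2}$. A union bound completes the induction.

Taking $T=A_j$ gives the lower bound in (c). Dividing (2) by the entry bound in (c) gives (d) for dyadic $\tau$, and monotonicity gives the other values. ∎

The remaining arguments are deterministic. Fix $g$, any sequence of networks satisfying Lemma 1 with $n\to\infty$, and any verifier outputs on them. Write

$$A\succ y\ \text{ if }A\ge n^{y-1+\eta},\qquad A\prec y\ \text{ if }A\le n^{y-1-\eta},$$

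in each case for some $\eta>0$ and all large $n$. Since the sequence is arbitrary, eventual success or failure along it proves success or failure with probability $1-o(1)$. By (a), a sound method certifies if $u^m-l^m\prec1$.

### A.2. Linearization

Start from any $\zeta^j$ with $j\ge1$, and propagate exactly: $\zeta^{r+1}=W^{r+1}\sigma(\zeta^r)$. Put $\Delta^r=\zeta^r-z^r$ and $\rho^r=\sigma(\zeta^r)-\sigma(z^r)-D_r\Delta^r$. Unrolling gives

$$\Delta^k=F_{k,j}\Delta^j+\sum_{r=j}^{k-1}J_{k,r}\rho^r.\tag{3}$$

We have $|\rho^r_t|\le C|\Delta^r_t|$, and $\rho^r_t=0$ unless $t\in S_r(|\Delta^r_t|)$. Hence (b) gives

$$\|\rho^r\|_1\lesssim n\|\Delta^r\|_\infty^2,\qquad \|\rho^r\|_1\lesssim n^{1/3}\|\Delta^r\|_2^{4/3}.\tag{4}$$

The second bound is the usual count of sign changes [1]. The neurons in $S_r(\tau)$ contribute $\tilde O(\sqrt{n\tau}\,\|\Delta^r\|_2)$, and the others contribute at most $C\|\Delta^r\|_2^2/\tau$. Take $\tau=n^{-1/3}\|\Delta^r\|_2^{2/3}$.

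**Lemma 2.** *Suppose $\|F_{r,j}\Delta^j\|_\infty\lesssim\tau$ for $j\le r<k$, and put $R=\max(1,\sqrt n\tau)^{2^m}$. Then $\|\Delta^r\|_\infty\lesssim\tau R$ for these $r$, and*

$$\|\Delta^k-F_{k,j}\Delta^j\|_\infty\lesssim\sqrt n\,\tau^2R.$$

*Proof.* Let $Q=\max(1,\sqrt n\tau)$. We show that $\|\Delta^r\|_\infty\lesssim\tau Q^{2^{r-j}-1}$ for $j\le r<k$. The case $r=j$ is assumed. If it holds up to layer $r$, then (3), (4) and (c) bound the sum in (3) at layer $r+1$ by

$$\tilde O\big(\sqrt n\,\tau^2Q^{2^{r-j+1}-2}\big)\le\tilde O\big(\tau Q^{2^{r-j+1}-1}\big).$$

This continues the induction and, at $r=k-1$, gives the last claim. ∎

We also use the identity

$$\sigma(z+2w)+\sigma(z-2w)-2\sigma(z)=\beta(2w-|z-\kappa|),\tag{5}$$

valid for $|z-\kappa|\le w$ and all sufficiently small $w$.

### A.3. Lower bounds on the error

Define the smallest gap at the center and the smallest half-width of layer $k$:

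$$G_k=\min_i\min\{\overline z^k_i(x_0)-z^k_i,\ z^k_i-\underline z^k_i(x_0)\},\qquad H_k=\min_i\min\{u^k_i-z^k_i,\ z^k_i-l^k_i\}.$$

Then $H_k\ge G_k$, and the method fails if $H_m\succ1$. By (c), every row of $W^1$ has $\ell_1$ norm $\gtrsim\sqrt n$. Thus $H_1\gtrsim\delta$, and $H_1\succ\gamma$ whenever $g>\gamma$.

The next proof takes one gradient step inside the box stored at a cut. The idea comes from attacks on random networks [2].

**Lemma 3.** *Consider a $p$-verifier and let $y\le1/2$. If $G_r\succ y$ for all $p(k)\le r<k$, then $G_k\succ y+1/2$.*

*Proof.* Put $q=p(k)$. Choose $\eta>0$ such that $(2^m+1)\eta<1/2$ and $G_r\succ y+(2^m+1)\eta$ for $q\le r<k$. Let $\tau=n^{y-1+\eta}$, so that $R\le n^{2^m\eta}$ in Lemma 2.

Fix a neuron $i$ and a sign $\varsigma\in\{-1,1\}$. Propagate exactly from

$$\zeta^q=z^q+\varsigma\tau\sqrt n\,F_{k,q}(i)^\top.$$

By (c), Lemma 2 applies. Hence $\|\Delta^r\|_\infty=\tilde O(\tau R)$, which is less than $G_r$ for $q\le r<k$. We have therefore built an exact path over $x_0$. Its endpoint satisfies

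$$\varsigma\Delta^k_i\ge\tau\sqrt n\,\|F_{k,q}(i)\|_2^2-\tilde O(\sqrt n\,\tau^2R)\gtrsim\tau\sqrt n,$$

because $\tau R$ is polynomially small. Since $i$ and $\varsigma$ were arbitrary, $G_k\gtrsim\tau\sqrt n$. ∎

**Lemma 4.** *Consider a single-neuron $p$-verifier. If $j<m$, $0\le h<1$ and $H_j\succ h$, then $G_k\succ2h-1/2$ for every $k>j$.*

*Proof.* Choose $\eta>0$ with $h+\eta<1$ and $H_j\succ h+\eta$. Put $w=n^{h-1+\eta}$ and $\tau=\sqrt n\,w^2$. For $t\in T_j(w)$, the interval $[l^j_t,u^j_t]$ contains $z^j_t\pm2w$. By (5), the point $(z^j_t,\sigma(z^j_t)+\beta w/2)$ lies between the graph and the midpoint of the corresponding chord. It is therefore allowed in a path.

Fix $k>j$ with $p(k)\le j$, a neuron $i$ and a sign $\varsigma$. Set $\xi_t=\beta w/2$ if $t\in T_j(w)$ and $\varsigma\beta J_{k,j}(i,t)>0$, and $\xi_t=0$ otherwise. Follow the true activations at $x_0$ up to $z^j$, take $\alpha^j=\sigma(z^j)+\xi$, and then propagate exactly. By (b), (c) and (d),

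$$\|J_{r,j}\xi\|_\infty\lesssim\tau\quad(r>j),\qquad \varsigma(J_{k,j}\xi)_i\gtrsim\tau.\tag{6}$$

For $k=j+1$, the condition $p(k)\le j$ is automatic and the construction is a path. Hence $G_{j+1}\gtrsim\tau\succ2h-1/2$. If $h\ge1/2$, this implies $H_{j+1}\succ h$, and repeating the step proves the lemma.

For $h<1/2$, use induction on $k$. If $p(k)>j$, Lemma 3 gives the stronger bound $G_k\succ2h$. Otherwise, decrease $\eta$ so that $h+\eta<1/2$ and $G_r\succ2(h+\eta)-1/2$ for $j<r<k$. Then $\sqrt n\tau$ is polynomially small.

Since $F_{r,j+1}\Delta^{j+1}=J_{r,j}\xi$, Lemma 2 applies from layer $j+1$ with $R=1$. The intermediate displacements are $\tilde O(\tau)$ and so less than $G_r$, which makes the construction a path. The remainder $\tilde O(\sqrt n\tau^2)$ is negligible against (6). Thus $G_k\gtrsim\tau$. ∎

We record two consequences. Put

$$\theta_j=\tfrac12+2^{-(m-j+1)},\qquad\text{so that}\qquad\theta_{j+1}=2\theta_j-\tfrac12,\quad\theta_m=1.$$

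Repeated use of Lemma 4 shows that

$$\text{a single-neuron verifier fails if }H_j\succ\theta_j\text{ for some }j\le m.\tag{7}$$

For $p(k)=\max(1,k-v)$, any $p$-verifier, and any integer $i\ge0$ with $y+i/2\le1$, repeated use of Lemma 3 shows that

$$G_k\succ y\ \text{ for all }k\ge2\quad\Longrightarrow\quad G_k\succ y+i/2\ \text{ for all }k\ge iv+2.\tag{8}$$

### A.4. Upper bounds on the error

Consider back-propagation with standard lines. Let $V_k$ be the largest interval width in layers $1,\dots,k$. Let $E_k$ be the largest distance between $z^k_i(x)$ and either of its linear bounds, over all $i$ and $x\in\mathbb B$. Then $E_1=0$ and $V_1\lesssim\delta$.

**Lemma 5.** *For $k\ge2$,*

$$E_k\lesssim\sqrt n\,(V_{k-1}^2+E_{p(k)}),\qquad V_k\lesssim V_{k-1}+\delta+\sqrt n\,V_{k-1}^2+E_k.$$

*If $g<0$, all neurons are stable and the method certifies.*

*Proof.* Put $q=p(k)$, $V=V_{k-1}$ and $S_j=S_j(V)$. For $j<k$, the set $S_j$ contains all unstable neurons of layer $j$.

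Consider the pass for the upper bound of neuron $i$; the lower bound is symmetric. Let $\mu^j$ be its coefficient row on $a^j$, let $\ell^j$ be the lines it selects, and let $\Lambda_j$ be the diagonal matrix of their slopes. The matrix $\Lambda_j-D_j$ is bounded and supported on $S_j$. From $\mu^{k-1}=W^k(i)$ and $\mu^{j-1}=\mu^j\Lambda_jW^j$ we obtain

$$\mu^j=J_{k,j}(i)+\sum_{r=j+1}^{k-1}\mu^r(\Lambda_r-D_r)J_{r,j}.$$

By (a), (b) and (c),

$$\|\mu^j|_{S_j}\|_2\lesssim\sqrt V+\sum_{r=j+1}^{k-1}\|\mu^r|_{S_r}\|_2.$$

Downward induction gives $\|\mu^j|_{S_j}\|_2\lesssim\sqrt V$, and hence $\|\mu^j|_{S_j}\|_1\lesssim\sqrt n\,V$.

Evaluate each substitution of the pass at the true activations of $x$. Summing the changes gives

$$\overline z^k_i(x)-z^k_i(x)=\sum_{j=q}^{k-1}\mu^j\big(\ell^j(z^j(x))-\sigma(z^j(x))\big)+\mu^q\Lambda_q\big(\tilde z^q(x)-z^q(x)\big),$$

where each coordinate of $\tilde z^q$ is one of the two stored bounds. In the $j$-th summand, the difference is supported on $S_j$ and has entries of size at most $CV$. The summand is therefore $\tilde O(\sqrt nV^2)$. The last term is $O(\sqrt nE_q)$, since $\|\mu^q\Lambda_q\|_2\le C$. This proves the first bound.

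By (3) and (4), $|z^k_i(x)-z^k_i|\lesssim\delta+\sqrt nV^2$ on $\mathbb B$, which proves the second.

If $g<0$ and $V_{k-1}\lesssim\delta$, then (b) forces all $S_j$ to be empty. Induction gives $E_k=0$ and $V_k\lesssim\delta$ for every $k$. ∎

Define $y_1=\gamma$, $e_1=-\infty$, and

$$e_k=\max\{2y_{k-1}-\tfrac12,\ e_{p(k)}+\tfrac12\},\qquad y_k=\max\{y_{k-1},e_k\}.\tag{9}$$

For $g<\gamma$ and $k\ge2$, Lemma 5 gives $E_k\prec e_k$ and $V_k\prec y_k$. Thus **$y_m\le1$ implies gain at least $\gamma$**.

We can now justify the remarks in Section 2. Stability for $g<0$ is in Lemma 5. For $0<\eta<\min(g,1)$, parts (c) and (d) give $|T_1(n^{\eta-1})|\gtrsim n^\eta$, and all these neurons cross $\kappa$ because $H_1\gtrsim\delta$. For $g<1$, multiplying spectral norms gives $|z^m(x)-z^m|\le C\delta<|z^m|$ on $\mathbb B$.

### A.5. Proof of Theorem 1

**Failure above $\gamma$.** Let $g>\gamma$. Lemma 4 gives $G_k\succ2\gamma-1/2$ for all $k\ge2$. If $c\ge3$, then $\gamma=0$, and (8) with $i=3$ gives $G_m\succ1$. If $c\le2$, put $K=cv+2\le m$. The definition of $\gamma$ gives

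$$2\gamma-\tfrac12+\tfrac c2=\theta_K.$$

So (8) gives $G_K\succ\theta_K$, and the verifier fails by (7).

**Success below $\gamma$.** For $c\ge3$, use the last claim of Lemma 5. Otherwise evaluate (9).

- If $c=0$, then $\gamma=\theta_1$ and $y_k=\theta_k$ for every $k$.
- If $c=1$, then $\gamma\le1/2$. For $2\le k\le v+1$ we have $e_k=2\gamma-1/2$ and $y_k=\gamma$. Hence $y_K=2\gamma=\theta_K$.
- If $c=2$, then $\gamma\le1/4$. The first block is as above, and $e_k=y_k=2\gamma$ for $v+2\le k\le2v+1$. Hence $y_K=2\gamma+1/2=\theta_K$.

In the last two cases, $e_{p(k)}+1/2=\theta_K$ for $K\le k\le m$, so $y_k=\theta_k$ for these $k$. In every case $y_m=1$.

**CROWN-LBP.** For $m=3,4,5$ and $\gamma=(11-2m)/8$, the sequences $(y_k)$ are

$$(\tfrac58,\tfrac34,1),\qquad(\tfrac38,\tfrac38,\tfrac34,1),\qquad(\tfrac18,\tfrac18,\tfrac14,\tfrac34,1),$$

so the gain is at least $\gamma$. If $g>\gamma$, Lemma 4 and $m-3$ uses of Lemma 3 give $G_{m-1}\succ2\gamma+(m-4)/2=3/4=\theta_{m-1}$, and (7) applies.

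For $m\ge6$ and $g>0$, Lemma 4 and three uses of Lemma 3 give $G_5\succ1\ge\theta_5$, and (7) applies again. Lemma 5 covers $g<0$. ∎

### A.6. Proof of Theorem 2

**(i)** The checkpoints cost at most $(s-1)m$, and the other layers cost at most $sb(b+1)/2$. Since $b\le m/s+1$ and $s\le m$, the cost bound follows.

Run (9) with $\gamma=2^{-s}$. We claim that every checkpoint satisfies

$$y_{t_i}\le2^i\gamma,\qquad e_{t_i}+\tfrac12\le2^i\gamma.$$

This holds for $i=0$. Suppose it holds for some $i<s$. Since $2^i\gamma\le1/2$, recursion (9) keeps $y_k\le2^i\gamma$ for $t_i<k\le\min(t_{i+1},m)$. If $t_{i+1}$ is a checkpoint, its pass reaches layer $1$, so $e_{t_{i+1}}\le2^{i+1}\gamma-1/2$. This proves the claim. As $t_s\ge m$, we obtain $y_m\le1/2$.

**(ii)** Set $k_0=1$. Given $k_i$, let $k_{i+1}$ be the least $k\le M$ with $p(k)>k_i$, if there is one.

Suppose the sequence ends at $k_r$ with $r<s$. Put $k_{r+1}=M+1$ and $d_i=k_{i+1}-k_i$, so that $\sum_{i=0}^rd_i=M$. Every $k$ strictly between $k_i$ and $k_{i+1}$ has $p(k)\le k_i$. The cost is therefore at least

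$$\sum_{i=0}^r\frac{d_i(d_i-1)}2\ge\frac12\Big(\frac{M^2}s-M\Big),$$

contrary to the assumption. So $k_s\le M$ exists.

Let $\gamma=2^{-s}\theta_M=2^{-s-1}(1+2^{M-m})$ and $g>\gamma$. Then $H_{k_0}\succ\gamma$. Suppose $H_{k_i}\succ h$, where $h=2^i\gamma$ and $i<s$, so that $h\le1/2$. Lemma 4 gives $G_k\succ2h-1/2$ for every $k>k_i$. Since $p(k_{i+1})>k_i$, Lemma 3 gives $H_{k_{i+1}}\succ2h$. Hence $H_{k_s}\succ\theta_M\ge\theta_{k_s}$, and the verifier fails by (7).

For the final statement, use (i) with $s=\lceil\lambda\rceil$, and (ii) with $s=\lfloor\lambda\rfloor$ and $M=m-\lfloor\sqrt m\rfloor$. ∎

### A.7. Proof of Theorem 3

We first bound the error that soundness alone forces.

**Lemma 6.** *Let $0\le h\le1/2$ and $g>3h/2$. Any sound convex lower bounds and concave upper bounds satisfy $G_k\succ2h-1/2$ for all $k\ge2$.*

*Proof.* Choose $0<\eta<1/6$ with $3(h+\eta)/2<g$. Put $w=n^{h-1+\eta}$ and $\tau=w^{3/2}$. Then $w\le n^{-1/3}$, $\tau\le n^{-1/2}$, and $\tau$ is polynomially smaller than $\epsilon$.

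Let $j=k-1$, and fix a neuron $i$ of layer $k$ and a sign $\varsigma$. Define

$$T=\{t\in T_j(w):\varsigma\beta W^k(i,t)>0\},\qquad \xi=2w\sum_{t\in T}\chi_t\frac{F_{j,0}(t)^\top}{\|F_{j,0}(t)\|_2^2},$$

where $\chi_t=\pm1$ on $T$ and $\chi_t=0$ elsewhere.

Consider the coordinates of $\xi$, of $F_{r,0}\xi$ for $1\le r<j$, and of $F_{j,0}\xi-2w\chi$. By (b) and (c), each is a signed sum of $\tilde O(nw)$ terms of size $\tilde O(w/\sqrt n)$. By Hoeffding's inequality and a union bound, some choice of signs makes all of them $\tilde O(\tau)$. Fix this choice.

The points $x_\pm=x_0\pm\xi$ lie in $\mathbb B$. Apply Lemma 2 from layer $1$ to layer $j$, with $R=1$. At $x_\pm$, every neuron before layer $j$ moves by $\tilde O(\tau)$, and coordinatewise

$$z^j(x_\pm)-z^j=\pm2w\chi+\tilde O(\tau).$$

Add the expansions (3) for $x_+$ and $x_-$. The linear terms cancel, leaving

$$z^k_i(x_+)+z^k_i(x_-)-2z^k_i=\sum_{r=1}^jJ_{k,r}(i)(\rho^r_++\rho^r_-).$$

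All neurons other than those of $T$ in layer $j$ move by $\tilde O(\tau)$. As in (4), together they contribute $\tilde O(\sqrt n\tau^2)=\tilde O(\sqrt nw^3)$. For $t\in T$, identity (5) and the Lipschitz property of $\sigma$ give

$$\beta^{-1}(\rho^j_{+,t}+\rho^j_{-,t})\ge w-\tilde O(\tau)\ge w/2.$$

By (d),

$$\varsigma\big(z^k_i(x_+)+z^k_i(x_-)-2z^k_i\big)\gtrsim\sqrt n\,w^2.$$

Soundness, convexity and concavity give

$$\underline z^k_i(x_0)\le\tfrac12\big(z^k_i(x_+)+z^k_i(x_-)\big)\le\overline z^k_i(x_0).$$

Using both signs $\varsigma$ and every $i$, we conclude that $G_k\gtrsim\sqrt nw^2\succ2h-1/2$. ∎

**Failure.** Let $i=\min(c,3)$ and $h=(3-i)/4$. If $g>3h/2$, Lemma 6 gives $G_k\succ1-i/2$ for all $k\ge2$. By (8), $G_m\succ1$, so the verifier fails.

**Success.** For $c\ge3$, Relaxed-CROWN-$v$ already has gain $0$. Let $c\le2$ and $g<\min\{1,3(3-c)/8\}$; the case $c=0$ gives the first row of Table 1. Define

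$$\underline z^k(x)=z^k+F_{k,0}(x-x_0)-B_k\mathbf 1,\qquad \overline z^k(x)=z^k+F_{k,0}(x-x_0)+B_k\mathbf 1,$$

where $B_1=0$ and each later $B_k$ is the least number that makes these bounds valid on all exact paths. This is a $p$-verifier.

Along an exact path from $q=p(k)$, part (a) gives $\|\Delta^r\|_2\le C(\delta+\sqrt nB_q)$ in every layer. Hence (3), the second bound in (4), and (c) give

$$B_k\lesssim\sqrt n\,B_q+n^{-1/6}(\delta+\sqrt n\,B_q)^{4/3}.$$

Put $B_*=n^{-1/6}\delta^{4/3}=n^{4g/3-3/2}$. Our choice of $g$ makes $n^{c/2}B_*$ polynomially small. Induction now gives

$$B_k\lesssim n^{\lfloor(k-2)/v\rfloor/2}B_*\qquad(k\ge2),$$

since $\sqrt nB_q\le1$ at each step, so that $(\sqrt nB_q)^{4/3}\le\sqrt nB_q$. Therefore $u^m-l^m\lesssim\delta+n^{c/2}B_*\prec1$, and the verifier certifies. ∎
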